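\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Xh}{X^{\rm h}}
\newcommand{\Xp}{X^{\rm p}}
\begin{document}

\title{The Kautz--Singleton Construction Attains the Optimal Constant in Probabilistic Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many tests the Kautz--Singleton construction needs to identify $d=N^{\theta+o(1)}$ random defectives among $N$ items. Tran and Scarlett recently showed that $(1/\ln2+\varepsilon)d\log N$ tests suffice when $N=q^k$ and $q=\Theta(d)$. For every $\theta\in(0,1)$, we reduce the leading constant to $\max\{\theta/\ln2,\,1-\theta\}$, matching the known converse for arbitrary nonadaptive designs. The field is prime and the evaluation points are consecutive integers. When $N=q^k$ the matrix is unmodified, and for every fixed $k\ge3$ it meets the counting bound $\log\binom Nd$. Other values of $N$ are handled by deleting columns. We also show that the DD decoder attains the constant $\max\{\theta,1-\theta\}/\ln2$ known for random designs. This is optimal for $\theta\ge1/2$; for smaller $\theta$, our optimal constant uses exhaustive decoding. These results answer the three questions left open by Tran and Scarlett.
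\end{abstract}

\section{Introduction}
In group testing, which goes back to Dorfman \cite{dorfman}, one searches for $d$ defectives among $N$ items using tests that report whether a chosen pool contains a defective. We study the nonadaptive probabilistic version: the pools are fixed in advance, the defective set is random, and the error probability must tend to zero. See \cite{survey} for background and applications.

For random designs with $d=\Theta(N^\theta)$, the coefficient of $d\log N$ in the number of tests is well understood. On the near-constant column weight design, the DD decoder attains $\max\{\theta,1-\theta\}/\ln2$ \cite{jas}, and an optimal decoder attains
\begin{equation}
C^*(\theta):=\max\{\theta/\ln2,\ 1-\theta\}
\end{equation}
\cite{cghl1}. No design improves on $C^*(\theta)$, and a random spatially coupled design reaches it with polynomial-time decoding \cite{cghl2}.

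The classical explicit design is that of Kautz and Singleton (KS) \cite{ks}. Inan \emph{et al.} \cite{inan} proved that it needs only $O(d\log N)$ tests when $d=\Omega(\log^2N)$. Tran and Scarlett \cite{ts} lowered the constant from $4$ to $1/\ln2$, for $N$ a power of the field size. They asked whether general $\theta$ can be handled, whether the random-design DD threshold is attainable, and how many tests an optimal decoder needs.

We show that the first two answers are affirmative, and that the third is $(C^*(\theta)+o(1))d\log N$. The third question is the difficult one. The proof for random designs in \cite{cghl1} counts alternative solutions by averaging over the matrix, and here the matrix is fixed. We instead track the conditional entropy of the defective set while tests are erased and defectives are revealed. The main new step is to erase tests in an algebraic pattern that hides many entire Reed--Solomon codewords.

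Several ingredients are borrowed. Entropy derivatives under erasures were used to prove that Reed--Muller codes achieve capacity \cite{rm}. Revealing a random part of the unknown object underlies pinning \cite{montanari} and entropy proofs in counting \cite{radha}. Our comparison of two entropy derivatives is a discrete argument in the spirit of the Hamilton--Jacobi method \cite{dm}. That Reed--Solomon codes over prime fields have many codewords inside additively structured lists is known as an obstacle to list recovery; see \cite{lp}.

\section{Problem Setup and KS Construction}
Entropies and $\log$ are to base $2$, $h$ is the binary entropy function, $[n]=\{1,\dots,n\}$, and $[z]_+=\max\{z,0\}$. We write w.h.p.\ for ``with probability $1-o(1)$ as $N\to\infty$''.

The defective set $S$ is uniform among the $d$-subsets of the items, where $d=N^{\theta+o(1)}$ and $\theta\in(0,1)$ is fixed. There are $T$ tests, and $Y_t=1$ exactly when test $t$ contains a defective. A set is \emph{consistent} if it would produce the outcome vector $Y$. An item \emph{survives} if all its tests are positive. A test is \emph{private} to a defective if it contains that defective and no other. The COMP decoder outputs all survivors. The DD decoder outputs each item that is the only survivor in some test. We write $P_e$ for the probability that the output differs from $S$.

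\subsection{Kautz--Singleton Construction}
Items are polynomials $f(z)=\sum_{i<k}m_iz^i$ over $\F_q$. Given $n$ evaluation points, there is one test $(a,b)$ for each evaluation point $a$ and each $b\in\F_q$. It contains the items with $f(a)=b$, so $T=nq$. The full KS matrix uses all $q^k$ polynomials. For other population sizes we discard columns as follows.

\begin{definition}[KS matrix on $N$ items]\label{def:ks}
Let $q$ be a prime with $q/d\to1/\ln2$, let the evaluation points be $1,\dots,n$ with $n=\Theta(\log N)$, and let $k=\max\{2,\lceil\log_qN\rceil\}$. If $k\ge3$, put $M=\lceil(N/q^2)^{1/(k-2)}\rceil$. Let $\cC$ be the set of polynomials with $m_0,m_1\in\F_q$ and $m_2,\dots,m_{k-1}\in\{0,\dots,M-1\}$. The items are the first $N$ members of $\cC$ in the lexicographic order of $(m_{k-1},\dots,m_0)$.
\end{definition}

Suitable primes exist by the prime number theorem, and given $q$, each entry is computable in time $\mathrm{poly}(\log N)$. If $N=q^k$, this is the full KS matrix. Since $k$ is bounded, we pass to subsequences and treat it as constant. Three properties are immediate:
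\begin{itemize}
\item[(P1)] two distinct items share at most $k-1$ tests;
\item[(P2)] each test contains at most $\lceil N/q\rceil$ items;
\item[(P3)] two distinct tests share at most $\lceil N/q^2\rceil$ items.
\end{itemize}
They also hold for all of $\cC$ with $N':=|\cC|$ in place of $N$, and each test contains exactly $N'/q$ members of $\cC$. If $\theta<1/2$, then
\begin{equation}\label{eq:sparse}
k\ge3,\qquad M\ge q^\kappa\ \text{ for a constant }\kappa>0,\qquad N'/N\to1.
\end{equation}

In the \emph{Poisson model with load $\lambda$}, each item $f$ independently receives $X_f\sim\Poi(\lambda q/N)$ defective \emph{copies}. The Poisson model on $\cC$ is defined in the same way, with mean $\lambda q/N'$.

\subsection{Existing Bound for the Kautz--Singleton Construction}
\begin{theorem}[\cite{ts}]\label{thm:old}
For every $\varepsilon>0$ there is $c>0$ with the following property. If $q\to\infty$ through prime powers, $q/d\to c$, $N=q^k$ with $k\ge2$, and $d=\Omega(\log^2N)$, then both COMP and DD achieve $P_e\to0$ on a full KS matrix with $T\le(1/\ln2+\varepsilon)d\log N$.
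\end{theorem}

\section{Optimal Constants for the KS Construction}
\subsection{Warm-up: The DD Threshold}
\begin{theorem}\label{thm:dd}
Fix $\theta\in(0,1)$ and $\varepsilon>0$. On the matrix of Definition~\ref{def:ks} with $n=\lceil(1+\varepsilon)\max\{\theta,1-\theta\}\log N\rceil$, DD achieves $P_e\to0$, and
\[
T=(1+\varepsilon+o(1))\frac{\max\{\theta,1-\theta\}}{\ln2}\,d\log N .
\]
\end{theorem}
\begin{proof}[Proof sketch]
Up to a constant factor, the tests of any bounded number of items are covered with no greater probability than if they were independent. It follows that every defective has $\Omega(n)$ private tests, of which only $O(1)$ contain another survivor. See Appendix~\ref{app:dd}.
\end{proof}
The proof uses only (P1)--(P3). It therefore applies equally to every prime power $q\sim d/\ln2$ and every choice of evaluation points.

\subsection{Vanishing Conditional Entropy}\label{sec:entropy}
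In this subsection $\theta<1/2$, and $Y$ is generated by the Poisson model $X$ on $\cC$.

\begin{theorem}\label{thm:entropy}
Fix $\lambda>0$ and $R<h(e^{-\lambda})$. If $\lambda\log(N'/q)\le Rn$ for all large $N$, then $H(X\mid Y)=o(T)$.
\end{theorem}

We embed the problem in a two-parameter family. First, for $x\in(0,1]$, each copy is independently \emph{hidden} with probability $x$ and otherwise \emph{pinned}, meaning revealed. This splits $X$ into independent Poisson vectors $\Xh$ and $\Xp$.

Second, a \emph{seed} $\sigma=(s,g)$ consists of a uniform $s\in\F_q$ and an independent uniform polynomial $g$ of degree less than $k$. It gives the test $t=(a,b)$ the \emph{height}
\[
\hgt_\sigma(t):=(sb+g(a))\bmod q\ \in\{0,\dots,q-1\}.
\]
Fix $\delta\in(0,1/2)$ and independent seeds $\sigma_1,\sigma_2,\dots$, which are used only in the analysis. Let $\cO_j$ be the set of tests whose height is at least $\delta q$ under each of $\sigma_1,\dots,\sigma_j$. Define
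\[
W_{x,j}:=(\Xp,\sigma_1,\dots,\sigma_j,Y_{\cO_j}),\qquad
G(x,j):=\frac1TH(\Xh\mid W_{x,j}),\qquad u:=(1-\delta)^j .
\]
Our goal is $G(1,0)\to0$.

We next classify polynomials by how well $W_{x,j}$ locates them. Let $\partial_af\in\F_q^{k-1}$ list the coefficients of $z,\dots,z^{k-1}$ in $f(a+z)$. Fix $\tau\in(0,\kappa/(2k))$, and let $\Xi$ be the set of nonzero vectors in $\F_q^{k-1}$ whose entries have representatives in $[-q^\tau,q^\tau]$. A \emph{flat at $a$} is a set
\[
\{f\in\cC:\ f(a)=b,\ \xi\cdot\partial_af=z\},\qquad \xi\in\Xi,\quad b,z\in\F_q .
\]
It is \emph{heavy} if its mass under $\mu(f):=\E[\Xh_f\mid W_{x,j}]$ exceeds $q^{-\tau}$. A polynomial is \emph{light at $a$} if it lies in no heavy flat at $a$. It is \emph{diffuse} if it fails to be light at fewer than $r:=k\lceil2k/\kappa\rceil$ points. Let $\beta=\beta(x,j)\in[0,1]$ be the expected number of hidden copies of diffuse polynomials, divided by $x\lambda q$.

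Finally, put
\begin{equation}\label{eq:phi}
\varphi(x):=e^{-\lambda(1-x)}h(e^{-\lambda x}),\qquad\text{so that}\qquad
\varphi'(x)=\lambda e^{-\lambda(1-x)}\log\frac1{1-e^{-\lambda x}} .
\end{equation}
This function is increasing and strictly concave, with $\varphi(0)=0$. The next two lemmas assume the hypotheses of Theorem~\ref{thm:entropy}, with $x,j,\delta,\tau$ fixed as $N\to\infty$.

\begin{lemma}[Erasing tests]\label{lem:erase}
$G(x,j+1)-G(x,j)\ge\delta\beta u\varphi(x)-o(1)$.
\end{lemma}
\begin{proof}[Proof sketch]
Restore the newly erased tests in order of height. A fraction $n^{-O(1)}$ of the polynomials in a test $t$ have heights that trace a shallow parabola with its minimum at $t$. Their copies are invisible until $t$ is restored. A hashing argument shows that a light copy in $t$ can be replaced by an invisible one with little change in distribution, so $Y_t$ cannot be predicted. See Appendix~\ref{app:erase}.
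\end{proof}

\begin{lemma}[Pinning defectives]\label{lem:pin}
There is a constant $C_0$, independent of $x,j,\delta,\tau$, such that
\[
G(x,j)-G((1-\delta)x,j)\le\delta\beta x\,[R-u\varphi'(x)]_++C_0\tau+o(1).
\]
\end{lemma}
\begin{proof}[Proof sketch]
We encode the newly pinned copies. Those that are not diffuse are located cheaply through their heavy flats. Almost all others lie among the polynomials that have the typical number of positive tests unexplained by $\Xp$. See Appendix~\ref{app:pin}.
\end{proof}

The same unknown factor $\beta$ occurs in both lemmas. Eliminating it gives a difference inequality for $G$, from which Appendix~\ref{app:entropy} derives Theorem~\ref{thm:entropy}.

\subsection{Main Bound}
\begin{theorem}\label{thm:main}
Fix $\theta\in(0,1)$ and $\varepsilon>0$. Take the matrix of Definition~\ref{def:ks} with $n=\lceil(1+\varepsilon)\max\{\theta,(1-\theta)\ln2\}\log N\rceil$, so that
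\[
T=(1+\varepsilon+o(1))\max\Big\{\frac\theta{\ln2},\,1-\theta\Big\}\,d\log N .
\]
Then w.h.p.\ $S$ is the only consistent set of size $d$. Hence any decoder that returns a consistent $d$-set has $P_e\to0$.
\end{theorem}
\begin{proof}[Proof sketch]
For $\theta\ge1/2$, apply Theorem~\ref{thm:dd}. Otherwise, add simulated defectives and use Theorem~\ref{thm:entropy} to obtain a list of size $dN^{o(1)}$ containing most defectives. Discarding nonsurvivors leaves $o(d)$ errors. An expansion argument then excludes other consistent sets near $S$. See Appendix~\ref{app:main}.
\end{proof}

\textbf{Comparison with existing works.} For $d=\lceil N^\theta\rceil$ and large $N$, \cite[Theorem~1.1]{cghl2} states that any design with at most $(1-\varepsilon)C^*(\theta)d\log N$ tests has success probability below $\varepsilon$ under every decoder. The constant in Theorem~\ref{thm:main} is therefore best possible. For the full matrix with fixed $k\ge3$, we have $\theta=1/k$ and $T=(1+\varepsilon+o(1))\log\binom Nd$, which is optimal even among adaptive schemes. The coefficients of $d\log N$ compare as follows.
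\begin{center}
\begin{tabular}{lcccccc}
\toprule
$\theta$&$1/10$&$1/4$&$1/3$&$2/5$&$1/2$&$2/3$\\\midrule
Theorem~\ref{thm:old} (COMP and DD)&1.443&1.443&1.443&--&1.443&--\\
Theorem~\ref{thm:dd} (DD)&1.298&1.082&0.962&0.866&0.721&0.962\\
Theorem~\ref{thm:main} (optimal)&0.900&0.750&0.667&0.600&0.721&0.962\\\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}
For every fixed sparsity exponent, the KS construction matches the random-design DD threshold and, under optimal decoding, the best threshold of any nonadaptive design. Three questions remain:
\begin{itemize}
\item Does it meet the counting bound for polylogarithmic $d$? Our proofs assume bounded $k$, so they do not improve Theorem~\ref{thm:old} there.
\item Does Theorem~\ref{thm:main} hold for all fields and evaluation points?
\item For $\theta<1/2$, can a polynomial-time decoder beat the DD threshold on the full matrix?
\end{itemize}

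\appendices
\section*{Table of Notation}
\begin{center}
\begin{tabular}{ll}
\toprule
Notation&Meaning\\\midrule
$q,\ k,\ n,\ T=nq$&Field size, dimension, block length, number of tests\\
$\cC,\ N',\ M$&Box of polynomials, its size, range of its higher coefficients\\
$\lambda,\ \Xh,\ \Xp$&Poisson load, hidden copies, pinned copies\\
$x,\ u,\ \delta$&Hidden fraction, limiting observed fraction, step size\\
$\cO_j,\ W_{x,j},\ G(x,j)$&Observed tests, observation, conditional entropy per test\\
$\Xi,\ \tau,\ r$&Parameters defining flats, lightness and diffuseness\\
$\beta$&Fraction of hidden copies that are diffuse\\\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:dd} (DD Decoding)}\label{app:dd}
The following covering bound is also used in the later appendices.

\begin{lemma}[Covering]\label{lem:cover}
Fix $\lambda>0$ and integers $C,L\ge1$. Consider the Poisson model with load $\lambda$ on the items, or on $\cC$ if $\theta<1/2$. Let $\mathcal T$ be a set of at most $Ln$ tests, and let $\mathcal F$ be a set of polynomials each lying in at most $L$ tests of $\mathcal T$. For large $N$, the probability that every test of $\mathcal T$ contains at least $C$ copies from $\mathcal F$ is at most $2\Pr(\Poi(\lambda)\ge C)^{|\mathcal T|}$.
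\end{lemma}
\begin{proof}
Let $J$ count the copies from $\mathcal F$ that lie in two or more tests of $\mathcal T$. By (P3), $J$ is Poisson with mean at most $(Ln)^2\lambda(1/q+q/N)=o(1)$. These copies touch at most $LJ$ tests of $\mathcal T$. The other copies from $\mathcal F$ give Poisson counts that are independent across $\mathcal T$ and independent of the former copies. By (P2), each count reaches $C$ with probability at most $\rho:=\Pr(\Poi(\lambda(1+q/N))\ge C)$. The required probability is thus at most
\[
\rho^{|\mathcal T|}\,\E\rho^{-LJ}=(1+o(1))\rho^{|\mathcal T|}.
\]
The claim follows because $nq/N\to0$.
\end{proof}

Part (i) of the next lemma is the KS analogue of \cite[Lemma~3.3]{cghl1}.

\begin{lemma}\label{lem:private}
Let $S$ be a uniform $d$-set and fix $\varepsilon>0$.

\noindent\textup{(i)} If $n\ge(1+\varepsilon)\theta\log N$, then for some constant $\alpha>0$, w.h.p.\ every defective has at least $\alpha n$ private tests.

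\noindent\textup{(ii)} If $n\ge(1+\varepsilon)(1-\theta)\log N$, then for some constant $L$, w.h.p.\ every defective shares tests with fewer than $L$ nondefective survivors.
\end{lemma}
\begin{proof}
Choose $\lambda>\ln2$ with $\rho:=1-e^{-\lambda}<2^{-1/(1+\varepsilon)}$. The support of the Poisson model on the items w.h.p.\ has more than $d$ elements, and it is uniform given its size. We may therefore couple the models so that w.h.p.\ it contains $S$.

(i) Count the items $f$ in the support for which some $\lceil(1-\alpha)n\rceil$ tests of $f$ each contain a copy of another item. By (P1) and Lemma~\ref{lem:cover}, their expected number is at most $2\lambda q\,2^{nh(\alpha)}\rho^{(1-\alpha)n}$. Since $q\le2^{n/(1+\varepsilon)+o(n)}$, this is $o(1)$ for small $\alpha$.

(ii) Fix distinct items $f,g_1,\dots,g_L$, where each $g_i$ shares a test with $f$. Let $\mathcal T$ consist of the tests containing some $g_i$ and no other item of this tuple. By (P1), $|\mathcal T|\ge Ln-O(1)$, and each item outside the tuple lies in at most $Lk$ tests of $\mathcal T$. If the $g_i$ are nondefective survivors, these outside items cover $\mathcal T$, an event independent of $X_f$. By (P2) and Lemma~\ref{lem:cover}, the expected number of tuples for which this happens and $X_f\ge1$ is at most
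\[
2\lambda q\,(n\lceil N/q\rceil)^L\rho^{Ln-O(1)} .
\]
As $(N/q)\rho^n=N^{-\Omega(1)}$, this is $o(1)$ for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dd}]
Both parts of Lemma~\ref{lem:private} apply. Each defective has at least $\alpha n$ private tests, and at most $Lk$ of them contain a nondefective survivor. Hence DD outputs every defective. It never outputs a nondefective item.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:erase} and~\ref{lem:pin} (Erasing and Pinning)}
Write $W=W_{x,j}$. We first record three elementary facts.

\emph{Entropy of a multiset.} The function $\eta(v,w):=(v+w)h(v/(v+w))$ on $[0,\infty)^2$ is concave, homogeneous of degree one, and nondecreasing in each argument. In particular it is superadditive. A nonnegative integer variable with mean $z$ has entropy at most $\eta(1,z)$. Suppose that a random multiset $Z$ has expected size at most $m=O(q)$, and is supported on a set determined by a variable $V$ and of expected size at most $\Lambda$. Summing over its coordinates and applying Jensen's inequality gives
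\begin{equation}\label{eq:multi}
H(Z\mid V)\le\eta(\Lambda,m)\le m\log(1+\Lambda/m)+m\log e\le m\log(1+\Lambda/q)+O(q).
\end{equation}
For example, $G(x,j)\le xR+o(1)$.

\emph{Adding a copy.} For $Z\sim\Poi(p)$ we have $\E[Z\Phi(Z)]=p\,\E\Phi(Z+1)$. Hence, with $F$ uniform on $\cC$ and independent of everything else,
\begin{equation}\label{eq:palm}
\beta=\Pr(F\text{ is diffuse after one hidden copy of $F$ is added to }X).
\end{equation}

\emph{Typical counts.} Fix $f\in\cC$. Its $n$ tests belong to $\cO_j$ pairwise independently, each with probability $u+O(1/q)$. By (P3), the events that two of them contain no copy have covariance $O(1/q)$, and likewise for pinned copies. By Chebyshev's inequality, w.h.p.
\begin{align}
\#\{t\in\cO_j:\ f\in t,\ t\text{ contains no copy}\}&\ge ue^{-\lambda}n-n^{2/3},\label{eq:typ1}\\
\#\{t\in\cO_j:\ f\in t,\ t\text{ contains no pinned copy}\}&\ge n':=ue^{-\lambda(1-x)}n-n^{2/3}.\label{eq:typ2}
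\end{align}

\subsection{Proof of Lemma~\ref{lem:erase}}\label{app:erase}
Write $\sigma=(s,g)=\sigma_{j+1}$, which is independent of $W$ and of all copies. Recall that $k\ge3$. Let $I_2$ be the set of integers in $[q/n^3,2q/n^3]$, and for $i\ne2$ let $I_i$ be the set of integers in $[0,q/n^{k+3}]$. Put $B=I_1\times\dots\times I_{k-1}\subseteq\F_q^{k-1}$ and $K=q^{k-1}/|B|=n^{O(1)}$. For a test $t=(a,b)$ and a polynomial $f$ in $t$, define
\[
\omega(f):=K\,\mathbf 1\{s\,\partial_af+\partial_ag\in B\}.
\]
Part (ii) below is a variant of the leftover hash lemma \cite{ill}.

\begin{lemma}[Invisible polynomials]\label{lem:hash}
\textup{(i)} If $\omega(f)>0$ and $\hgt_\sigma(t)<\delta q-3q/n$, then every other test $t'$ of $f$ satisfies $\hgt_\sigma(t)<\hgt_\sigma(t')<\delta q$.

\noindent\textup{(ii)} Let $\nu$ be a measure on the members of $\cC$ in $t$, with total mass at most $1$ and mass at most $q^{-\tau}$ on each flat at $a$. Then, uniformly in $t$ and $\nu$,
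\[
\E_\sigma\Big|\sum_f\nu(f)(\omega(f)-1)\Big|\le q^{-\tau/2+o(1)}.
\]
\end{lemma}
\begin{proof}
(i) Let $v=s\,\partial_af+\partial_ag\in B$ and $t'=(a',f(a'))$. Modulo $q$, the height of $t'$ equals $\hgt_\sigma(t)+\sum_iv_i(a'-a)^i$. Since $1\le|a'-a|<n$, the quadratic term lies in $[q/n^3,2q/n]$, and the other terms total at most $kq/n^4$ in absolute value. For large $n$ the sum lies in $(0,3q/n)$, so no reduction modulo $q$ occurs.

(ii) Put $\mathrm e(z)=\exp(2\pi\sqrt{-1}\,z/q)$ and expand $K\mathbf 1_B(v)=\sum_\xi c_\xi\,\mathrm e(\xi\cdot v)$. Then $c_0=1$ and $\sum_\xi|c_\xi|^2=K$. Each $c_\xi$ is a product of $k-1$ normalized geometric sums. The $i$th factor has squared $\ell_2$ norm $q/|I_i|$, and has modulus at most $K/|\xi_i|$ for $0<|\xi_i|\le q/2$. Therefore
\[
\sum_{\xi\notin\Xi\cup\{0\}}|c_\xi|^2\le q^{-\tau+o(1)}.
\]
Averaging first over the uniform vector $\partial_ag$ and then over $s$ gives
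\[
\E_\sigma\Big|\sum_f\nu(f)(\omega(f)-1)\Big|^2
=\sum_{\xi\ne0}|c_\xi|^2\sum_{z\in\F_q}\nu(\{f:\xi\cdot\partial_af=z\})^2 .
\]
The inner sum is at most $q^{-\tau}$ for $\xi\in\Xi$, and at most $1$ always. Cauchy--Schwarz completes the proof.
\end{proof}

\emph{Step 1: Chain rule.} Since $Y$ is a function of $(\Xh,\Xp)$,
\[
T\,(G(x,j+1)-G(x,j))=H(Y_{\cO_j\setminus\cO_{j+1}}\mid W_{x,j+1}).
\]
Order the tests by increasing $\hgt_\sigma$, breaking ties in a fixed way. Let $V_t$ consist of $W_{x,j+1}$ and the outcomes of those tests in $\cO_j\setminus\cO_{j+1}$ that precede $t$. It is a function of $(W,\sigma)$. Let $\mathcal A_t$ be the event that $t\in\cO_j$ and $\hgt_\sigma(t)<\delta q-3q/n$. This event depends only on the seeds, so we also view it as a set of values of $V_t$. The chain rule gives
\begin{equation}\label{eq:chain}
T\,(G(x,j+1)-G(x,j))\ge\sum_tH_t,\qquad
H_t:=\sum_{v\in\mathcal A_t}\eta\big(\Pr(Y_t=0,V_t=v),\,\Pr(Y_t=1,V_t=v)\big).
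\end{equation}

\emph{Step 2: Reweighting one copy.} Fix $t=(a,b)$. All error terms below are uniform in $t$. Let $\Omega$ comprise $\sigma_1,\dots,\sigma_j$ and the hidden and pinned copies outside $t$. Write $W[f_1,\dots,f_i]$ and $V_t[f_1,\dots,f_i]$ for the values obtained when $t$ contains the hidden copies $f_1,\dots,f_i$ and no pinned copy. Let $\ell(f)$ be the indicator that $f$ is light at $a$ when $W=W[f]$. It is a function of $f$ and $\Omega$. Let $F_1,F_2,\dots$ be fresh independent uniform members of $\cC$ in $t$, and put $\bar\ell_t=\E[\ell(F_1)\mid\Omega]$.

We claim that for all functions $\Phi$ and $\psi$ with $|\Phi|\le1$ and $0\le\psi\le1$,
\begin{equation}\label{eq:one}
\big|\E\big[\Phi(W[F_1],\sigma)\,\psi(\Omega)\,\ell(F_1)(\omega(F_1)-1)\big]\big|\le q^{-\tau/2+o(1)}.
\end{equation}
To see this, return to the original Poisson model. Let $\mathcal B_f$ be the event that the only copy in $t$ is a hidden copy of $f$, and set
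\[
\nu_W(f)=\E[\mathbf 1_{\mathcal B_f}\psi(\Omega)\mid W]\cdot\mathbf 1\{f\text{ is light at }a\}.
\]
This measure has total mass at most $1$, is dominated by $\mu$, and vanishes on the heavy flats at $a$. Lemma~\ref{lem:hash}(ii) thus applies for every value of $W$. The expectation in \eqref{eq:one} equals
\[
\frac{e^\lambda}{\lambda x}\,\E\Big[\Phi(W,\sigma)\sum_f\nu_W(f)(\omega(f)-1)\Big],
\]
and the claim follows.

\emph{Step 3: Hiding several copies.} Fix $i\ge1$, and let $\Phi$ be a function of $V_t$ that satisfies $|\Phi|\le1$ and vanishes outside $\mathcal A_t$. Use the identity
\[
\prod_{l\le i}\omega(F_l)-1=\sum_{l\le i}(\omega(F_l)-1)\prod_{l<l'\le i}\omega(F_{l'}).
\]
In the $l$th term, condition on all $F_{l'}$ with $l'\ne l$. Then $W[F_1,\dots,F_i]$ is a function of $W[F_l]$, obtained by setting the observed tests of the other copies to positive. Also, $\prod_{l'\ne l}\ell(F_{l'})$ is a function of $\Omega$, and $\prod_{l'>l}\omega(F_{l'})$ is a function of $\sigma$ bounded by $K^i=q^{o(1)}$. Hence \eqref{eq:one} gives
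\begin{align*}
\E\Big[\Phi(V_t[F_1,\dots,F_i])\prod_{l\le i}\ell(F_l)\Big]
&=\E\Big[\Phi(V_t[F_1,\dots,F_i])\prod_{l\le i}\ell(F_l)\omega(F_l)\Big]+o(1)\\
&=\E\big[\Phi(V_t[\varnothing])\,\tilde\ell^{\,i}\big]+o(1),
\end{align*}
where $\tilde\ell=\E[\ell(F_1)\omega(F_1)\mid\Omega,\sigma]$. The second equality holds because, by Lemma~\ref{lem:hash}(i), copies with $\omega>0$ do not affect $V_t$ on $\mathcal A_t$.

The coefficients $m_1,\dots,m_{k-1}$ of $F_1$ are independent, each uniform on at least $M$ values. For $\xi\ne0$, $\xi\cdot\partial_aF_1$ is a nonzero linear form in them. Consequently
\begin{equation}\label{eq:flat}
\Pr(F_1\text{ lies in a given flat at }a)\le1/M\le q^{-\tau}.
\end{equation}
Lemma~\ref{lem:hash}(ii), applied to $\nu(f)=\ell(f)\Pr(F_1=f)$, now gives $\E|\tilde\ell-\bar\ell_t|\le q^{-\tau/2+o(1)}$. As $\tilde\ell\le K$, we may replace $\tilde\ell^{\,i}$ by $\bar\ell_t^{\,i}$ above. Taking the supremum over $\Phi$ yields
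\begin{equation}\label{eq:tv}
\sum_{v\in\mathcal A_t}\Big|\E\Big[\prod_{l\le i}\ell(F_l);\,V_t[F_1,\dots,F_i]=v\Big]-\E\big[\bar\ell_t^{\,i};\,V_t[\varnothing]=v\big]\Big|=o(1).
\end{equation}

\emph{Step 4: Entropy of one test.} The test $t$ contains exactly $i$ hidden copies and no pinned copy with probability $e^{-\lambda}(\lambda x)^i/i!$. The left side of \eqref{eq:tv} is at most $2$, so we may sum it with these weights by dominated convergence. For $v\in\mathcal A_t$ we obtain
\begin{align*}
\Pr(Y_t=0,V_t=v)&=e^{-\lambda}\Pr(V_t[\varnothing]=v),\\
\Pr(Y_t=1,V_t=v)+e_v&\ge e^{-\lambda}\,\E\big[e^{\lambda x\bar\ell_t}-1;\,V_t[\varnothing]=v\big],
\end{align*}
where $e_v\ge0$ and $\sum_ve_v=o(1)$. Concavity gives $\eta(p,p'+e)\le\eta(p,p')+\eta(p,e)$, so the errors cost at most $\eta(1,\sum_ve_v)=o(1)$ in total. Observe that $\varphi(z)=e^{-\lambda}\eta(1,e^{\lambda z}-1)$. Jensen's inequality, followed by concavity of $\varphi$, shows that
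\begin{equation}\label{eq:Ht}
H_t\ge\E[\varphi(x\bar\ell_t);\mathcal A_t]-o(1)
\ge\varphi(x)\,\E[\bar\ell_t;\mathcal A_t]-o(1)
=\delta\varphi(x)\,\E[\bar\ell_t;\,t\in\cO_j]-o(1).
\end{equation}
The last step uses that $\hgt_\sigma(t)$ is uniform and independent of $\Omega$.

\emph{Step 5: Averaging.} Choose $F\in\cC$ and $a\in[n]$ uniformly and independently. Then $t=(a,F(a))$ is a uniform test, and $F$ is uniform in it. Thus $e^{-\lambda}T^{-1}\sum_t\E[\bar\ell_t;t\in\cO_j]$ is the probability of the following event: $t\in\cO_j$, $t$ contains no copy from $X$, and $F$ is light at $a$ after a hidden copy of $F$ is added. By \eqref{eq:palm} and \eqref{eq:typ1}, with probability at least $\beta-o(1)$ there are at least $ue^{-\lambda}n-n^{2/3}-r$ such points $a$. Hence
\[
T^{-1}\sum_t\E[\bar\ell_t;\,t\in\cO_j]\ge u\beta-o(1).
\]
Together with \eqref{eq:chain} and \eqref{eq:Ht}, this proves Lemma~\ref{lem:erase}.\qed

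\subsection{Proof of Lemma~\ref{lem:pin}}\label{app:pin}
Form a multiset $Z$ by selecting each hidden copy independently with probability $\delta$. Pinning $Z$ leaves the hidden fraction $(1-\delta)x$, so
\[
T\,G(x,j)\le H(Z\mid W)+T\,G((1-\delta)x,j).
\]
Let $\mathcal D$ be the set of $f\in\cC$ that satisfy \eqref{eq:typ2} and have no negative test in $\cO_j$. Both $\mathcal D$ and the set of diffuse polynomials are determined by $W$. We split $Z$ into three parts and bound their entropies separately.

\emph{Diffuse copies outside $\mathcal D$.} A polynomial with a hidden copy has no negative test, and \eqref{eq:typ2} is independent of $\Xh$. This part therefore has expected size $o(q)$, and contributes $o(T)$ by \eqref{eq:multi}.

\emph{Diffuse copies in $\mathcal D$.} This part has expected size at most $\delta\beta x\lambda q$. Condition on $\Xp$ and the seeds. If $f\in\mathcal D$ has no hidden copy, then hidden copies of other polynomials cover all the tests counted in \eqref{eq:typ2}. Lemma~\ref{lem:cover} with load $\lambda x$ gives
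\[
\E|\mathcal D|\le\lambda q+2N'(1-e^{-\lambda x})^{n'} .
\]
By \eqref{eq:phi} and $\lambda\log(N'/q)\le Rn$, it follows that
\[
\log(1+\E|\mathcal D|/q)\le\frac n\lambda\,[R-u\varphi'(x)]_++o(n).
\]
By \eqref{eq:multi}, this part contributes at most $\delta\beta x[R-u\varphi'(x)]_+T+o(T)$.

\emph{Copies that are not diffuse.} For each such hidden copy, choose by a fixed rule $r$ heavy flats containing it, at distinct points. Let $U$ be the set of chosen flats, identified by their labels $(a,b,\xi,z)$. Then $\E|U|\le r\lambda q$. For each $(a,\xi)$ the flats partition $\cC$, so the expected number of heavy flats is at most $n|\Xi|\lambda q^{1+\tau}$. Since $|\Xi|\le(3q^\tau)^{k-1}$, \eqref{eq:multi} gives
\[
H(U\mid W)\le r\lambda q\,(k\tau+o(1))\log q\le C_0\tau T+o(T).
\]

Let $\mathcal U$ be the set of polynomials lying in flats of $U$ at $r$ distinct points. It is determined by $U$ and supports this part of $Z$. Every flat in $U$ contains a hidden copy. By (P1), a member of $\mathcal U$ with no hidden copy of its own must therefore share flats with at least $r/k$ hidden copies. For fixed $f$, \eqref{eq:flat} shows that the number of hidden copies sharing a flat with $f$ is Poisson with mean at most $\lambda n|\Xi|/M\le q^{-\kappa/2}$. Hence
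\[
\E|\mathcal U|\le\lambda q+N'q^{-\kappa r/(2k)}\le\lambda q+1 .
\]
Given $U$, this part has entropy $O(q)$ by \eqref{eq:multi}. Adding the contributions proves Lemma~\ref{lem:pin}.\qed

\section{Proof of Theorem~\ref{thm:entropy} (Vanishing Conditional Entropy)}\label{app:entropy}
Fix $R'\in(R,\varphi(1))$, $x_0\in(0,1)$ and $L\ge1$. Define
\[
\Theta(x,j)=\frac{u\varphi(x)}x,\qquad
\chi(x,j)=\Big(\frac{R'}{\Theta(x,j)}\Big)^L,\qquad
\gamma(x)=1-\frac{x\varphi'(x)}{\varphi(x)} .
\]
As $\varphi$ is increasing and strictly concave, $0<\gamma(x)<1$. Consider the grid of points $(x,j)$ with $x=(1-\delta)^i$ and integers $i,j\ge0$. Call a point \emph{interior} if $x>x_0$ and $\Theta>R'$. The number $D$ of interior points is finite and does not depend on $N$ or $\tau$.

At an interior point, put
\begin{equation}\label{eq:rho}
\rho:=\frac{x[R-u\varphi'(x)]_+}{u\varphi(x)}
=\Big[\frac R\Theta-1+\gamma(x)\Big]_+\le\frac R{R'}\,\gamma(x).
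\end{equation}
Multiplying the inequality of Lemma~\ref{lem:erase} by $\rho$ and combining it with Lemma~\ref{lem:pin} eliminates $\beta$:
\begin{equation}\label{eq:sub}
G(x,j)\le\frac{G((1-\delta)x,j)+\rho\,G(x,j+1)}{1+\rho}+C_0\tau+o(1).
\end{equation}

The function $\chi$ satisfies the opposite inequality. Indeed, Taylor expansion gives
\[
\frac{\chi((1-\delta)x,j)}{\chi(x,j)}=1-L\gamma(x)\delta+O(\delta^2),\qquad
\frac{\chi(x,j+1)}{\chi(x,j)}=1+L\delta+O(\delta^2),
\]
with implied constants depending only on $\lambda,L,x_0$. By \eqref{eq:rho}, $\gamma(x)-\rho\ge(1-R/R')\min_{[x_0,1]}\gamma>0$. We can thus fix $\delta$ so small that at every interior point
\begin{equation}\label{eq:super}
\chi(x,j)\ge\frac{\chi((1-\delta)x,j)+\rho\,\chi(x,j+1)}{1+\rho}.
\end{equation}

Let $\Delta=G-R(x_0+\chi)$. At a point that is not interior, either $x\le x_0$ or $\chi\ge1$, so $G\le xR+o(1)$ gives $\Delta\le o(1)$. At an interior point, \eqref{eq:sub} and \eqref{eq:super} show that $\Delta$ exceeds its value at one of the two successor points by at most $C_0\tau+o(1)$. Starting at $(1,0)$ and following such successors, we leave the interior within $D$ steps. Only finitely many points are involved, so
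\[
\limsup_{N\to\infty}\frac{H(X\mid Y)}T\le Rx_0+R\Big(\frac{R'}{\varphi(1)}\Big)^L+DC_0\tau .
\]
The left side does not depend on the auxiliary constants. Let $\tau\to0$, and then let $x_0\to0$ and $L\to\infty$.\qed

\section{Proof of Theorem~\ref{thm:main} (Main Result)}\label{app:main}
If $\theta\ge1/2$, the value of $n$ is that of Theorem~\ref{thm:dd}. Every consistent set contains the output of DD, so the claim follows. From now on let $\theta<1/2$. As in \cite{cghl1}, we treat distant and nearby consistent sets separately.

\begin{lemma}[Approximate recovery]\label{lem:approx}
If $n\ge(1+\varepsilon)(1-\theta)\ln2\cdot\log N$, there is a randomized decoder whose output satisfies $|\widehat S\triangle S|=o(d)$ w.h.p.
\end{lemma}
\begin{proof}
At $\lambda=\ln2$ we have $\lambda\log(N'/q)/n\le1/(1+\varepsilon)+o(1)$ and $h(e^{-\lambda})=1$. By continuity, Theorem~\ref{thm:entropy} applies for some $\lambda>\ln2$. Fix $\ln2<\lambda_1<\lambda_2<\lambda$.

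\emph{Step 1: A short list.} Let $F_1,F_2,\dots$ be independent and uniform on $\cC$, and let $Y^{(m)}$ be the outcome vector of $F_1,\dots,F_m$. Realize $X$ as the multiset of the first $Q\sim\Poi(\lambda q)$ terms. Define
\[
p_m(f)=\Pr(F_m=f\mid Y^{(m)}),\qquad \iota_m=-\log(m\,p_m(F_m)).
\]
For $m\le m'$, the vector $Y^{(m')}$ is a function of $Y^{(m)}$ and the independent variables $F_{m+1},\dots,F_{m'}$. Therefore
\[
H(F_m\mid Y^{(m')},F_{m+1},\dots,F_{m'})\ge H(F_m\mid Y^{(m)})=\log m+\E\iota_m .
\]
On the other hand, $H(F_1,\dots,F_Q\mid Y^{(Q)},Q)\le H(X\mid Y^{(Q)})+\E\log Q!$. The chain rule and Theorem~\ref{thm:entropy} give
\[
\sum_{m\ge1}\Pr(Q\ge m)\,\E\iota_m\le o(T).
\]
To control the negative parts, condition further on the multiset of $F_1,\dots,F_m$. Jensen's inequality gives
\[
\E[-\iota_m]_+\le\E2^{-\iota_m}=m\,\E\sum_fp_m(f)^2\le1+m/N'.
\]
Their total contribution is $O(q)$, so $\sum_m\Pr(Q\ge m)\E[\iota_m]_+=o(nq)$. Hence some $m\in[\lambda_1q,\lambda_2q]$ has $\E[\iota_m]_+=o(n)$. Fix this $m$. By Markov's inequality, for a suitable $\zeta_N\to0$ the list
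\[
\mathcal L=\{f:\ p_m(f)\ge2^{-\zeta_Nn}/m\}
\]
contains $F_m$ w.h.p. It is determined by $Y^{(m)}$ and has size at most $dN^{o(1)}$. By exchangeability, w.h.p.\ it contains all but $o(d)$ of $F_1,\dots,F_m$.

\emph{Step 2: Simulation.} Mark each index in $[m]$ independently with a constant probability $p>0$ satisfying $(1-p)\lambda_1>\ln2$. Since $N/N'\to1$, w.h.p.\ there are at least $d$ unmarked indices $i$ for which $F_i$ is one of the $N$ items. Let $I$ consist of the first $d$, and put $S=\{F_i:i\in I\}$.

Given $I$ and $(F_i)_{i\notin I}$, the selected terms are independent uniform items. They are distinct w.h.p.\ because $d^2=o(N)$. Up to total variation distance $o(1)$, then, $S$ is a uniform $d$-set independent of the unselected terms. A decoder that sees the outcomes of $S$ can sample those terms itself and compute $Y^{(m)}$ and $\mathcal L$. Let it output the set $\widehat S$ of items in $\mathcal L$ that survive the outcomes of $S$. By Step~1, $|S\setminus\widehat S|=o(d)$ w.h.p.

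\emph{Step 3: False positives.} For $g\in\cC$ and a test $t$ of $g$, let $J_t(g)=\{i\le m:F_i\in t,\ F_i\ne g\}$. For a large constant $C$, w.h.p.\ every $g$ has at least $n/2$ tests with $|J_t(g)|<C$. Indeed, $Q\ge m$ w.h.p., and Lemma~\ref{lem:cover} bounds the remaining failure probability by
\[
2N'\,2^n\Pr(\Poi(\lambda)\ge C)^{n/2}=o(1).
\]
Condition on any $F_1,\dots,F_m$ with this property. This fixes $\mathcal L$ and leaves the marks independent. By (P1), for each $g$ we can greedily choose at least $n/(2Ck)$ of these tests with pairwise disjoint sets $J_t(g)$. If $g\notin S$ and one of the chosen sets is entirely marked, then $g$ does not survive. The conditional expectation of $|\widehat S\setminus S|$ is therefore at most
\[
|\mathcal L|\,(1-p^C)^{n/(2Ck)}\le dN^{-\Omega(1)}.
\]
Markov's inequality completes the proof.
\end{proof}

The next proof shortens a union bound by random subsampling, a device familiar from \cite{kt}.

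\begin{lemma}[No nearby solution]\label{lem:local}
If $n\ge(1+\varepsilon)\theta\log N$, there is a constant $\zeta>0$ such that w.h.p.\ no consistent $d$-set $S'$ satisfies $1\le|S\setminus S'|\le\zeta d$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:private}(i), w.h.p.\ each defective has at least $\alpha n$ private tests. Suppose that this holds and that such an $S'$ exists. Put $E=S'\setminus S$ and $w=|E|=|S\setminus S'|$. Every private test of an item $f\in S\setminus S'$ contains a member of $E$. By (P1), at least $\alpha n/k$ distinct tests of $f$ can be matched to distinct members of $E$ that they contain. In particular, $w\ge\alpha n/k$.

Let $C=10k/\alpha$, and keep each member of $E$ independently with probability $C/n$. For each $f\in S\setminus S'$, the number of matched members kept is binomial with mean at least $10$. It is below $2$ with probability at most $1/4$, by Chebyshev's inequality. Two applications of Markov's inequality now produce a set $E'$ with the following property: $|E'|\le4Cw/n$, and at least $w/2$ defectives each lie in two or more tests that meet $E'$.

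We bound the probability that any such set exists. A fixed $E'$ meets at most $4Cw$ tests. By (P3) and $N\ge q^2$, the fraction of items lying in two of them is at most $(4Cw/q)^2$. With $w'=\lceil w/2\rceil$, the probability that $S$ contains $w'$ such items is at most
\[
\binom d{w'}\Big(\frac{4Cw}q\Big)^{2w'}\le(32eC^2\zeta)^{w'},
\]
where we used $w\le\zeta d$ and $d\le q$. There are at most $(N+1)^{4Cw/n}\le C_1^w$ choices of $E'$, with $C_1$ independent of $\zeta$. For small $\zeta$, the product of the two bounds is at most $2^{-w}$. Its sum over $w\ge\alpha n/k$ is $o(1)$.
\end{proof}

To finish the proof of Theorem~\ref{thm:main}, draw $S'$ uniformly from the consistent $d$-sets, independently of $S$ and $\widehat S$ given $Y$. This is the posterior distribution of $S$, so $(S',\widehat S)$ has the same law as $(S,\widehat S)$. Lemma~\ref{lem:approx} and the triangle inequality give $|S\triangle S'|=o(d)$ w.h.p. Lemma~\ref{lem:local} then gives $S'=S$ w.h.p. Whenever two or more $d$-sets are consistent, $\Pr(S'\ne S\mid Y)\ge1/2$. Hence the consistent $d$-set is unique w.h.p.\qed

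\end{document}
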